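# Exact Bandwidth Exponents for Uniform Consistency of Density Gradient Estimates under a Fourier Condition on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fukunaga and Hostetler proved that the kernel estimate of a uniformly continuous density gradient on $R^n$ is uniformly consistent if the kernel gradient is integrable with integrable Fourier transform, $h\to0$, and $Nh^{2n+2}\to\infty$. We determine the correct exponent of $h$ in this setting. If the kernel gradient is also $O(|y|^{-n})$, then $Nh^{n+2}/\log^7N\to\infty$ suffices for uniform convergence with probability one. If it is $O(|y|^{-n}\log^{-6}|y|)$, then $Nh^{n+2}/\log N\to\infty$ is necessary and sufficient. No entropy, variation, or Hölder condition is placed on the kernel. Without a decay condition, consistency holds for all kernels of the class if and only if $\liminf Nh^{2n+2}>0$. The main tool is a new inequality for sums of random translates of an absolutely convergent Fourier series.

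## I. Introduction

Uniform consistency of kernel estimates can be proved by Fourier inversion. Parzen [1] used this method in one dimension, and Cacoullos [2] in several. Fukunaga and Hostetler [3] applied it to the gradient of a density on $R^n$. They assumed that the kernel gradient has an integrable Fourier transform, and obtained uniform convergence in probability when the sample size $N$ and the bandwidth $h$ satisfy $Nh^{2n+2}\to\infty$.

Later work lowered the exponent to $n+2$ under different assumptions on the kernel. Silverman [4] found necessary and sufficient bandwidth conditions on the line, for kernels whose derivatives satisfy conditions of variation and continuity. The empirical process methods of Giné and Guillou [5] and Einmahl and Mason [6] were applied to multivariate derivatives by Arias-Castro, Mason, and Pelletier [7] and by Kim, Shin, Rinaldo, and Wasserman [8]. They give the condition $Nh^{n+2}/\log N\to\infty$ when the translates of the kernel gradient have polynomial covering numbers, for instance when they form a class of VC type.

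The Fourier condition implies no such bound, and for the kernels of [3] we know of no earlier reduction of the exponent $2n+2$. We show that the answer depends on the decay of the kernel gradient. Under the decay already assumed in [3] for mean-square consistency, the exponent is $n+2$. Without any decay assumption, it is $2n+2$.

Section II states the main theorem and the inequality on which it rests. Section III treats kernels without decay, and gives a kernel to which the main theorem applies although it is not of VC type. Section IV concerns the normalized gradient used in mean-shift clustering. The theorems are proved in the Appendix, after a summary in Section V.

## II. Uniform Estimation of the Gradient

### A. The Estimate and the Standing Conditions

Let $X_1,X_2,\dots$ be independent with density $p$ on $R^n$. For a kernel $k$ and a bandwidth $h=h(N)\in(0,1]$, set

$$\hat p_N(x)=\frac1{Nh^n}\sum_{i=1}^Nk\Big(\frac{x-X_i}h\Big),\qquad \Delta_N=\sup_{x\in R^n}|\nabla\hat p_N(x)-\nabla p(x)|.$$

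The estimate is *uniformly consistent* if $\Delta_N\to0$ in probability. For a function $g$ with Fourier transform $\hat g$, write $\|g\|_A=(2\pi)^{-n}\int|\hat g|$. Throughout, $k$ is real and continuously differentiable, and

$$\int|k|<\infty,\qquad\int k=1,\qquad\int|\nabla k|<\infty,\qquad\|\nabla k\|_A<\infty.\tag{1}$$

The consistency statements also assume that

$$\nabla p\text{ is uniformly continuous}\qquad\text{and}\qquad h(N)\to0.\tag{2}$$

These conditions hold under the hypotheses of the uniform consistency theorem in [3, Section II-D].

### B. Uniform Consistency

**Theorem 1.** *Let $k$ satisfy (1), and suppose that for some $0\le\beta\le6$,*

$$|\nabla k(y)|=O\big(|y|^{-n}(\log|y|)^{-\beta}\big),\qquad|y|\to\infty.\tag{3}$$

1) *If $p$ is bounded, then for all $N\ge2$ and $0<h\le1$,*

$$E\sup_x|\nabla\hat p_N(x)-E\nabla\hat p_N(x)|\le C\left(\sqrt{\frac{(\log N)^{7-\beta}}{Nh^{n+2}}}+\frac{\log N}{Nh^{n+1}}\right),\tag{4}$$

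*where $C$ depends only on $n$, $k$, $\beta$, and $\sup p$.*

2) *If (2) holds and $Nh^{n+2}/(\log N)^{7-\beta}\to\infty$, then $\sum_N\Pr\{\Delta_N>\epsilon\}<\infty$ for every $\epsilon>0$. In particular, $\Delta_N\to0$ with probability one.*

3) *If (2) holds and the estimate is uniformly consistent, then*

$$Nh^{n+2}/\log N\to\infty.\tag{5}$$

*This part does not require (3).*

Condition (22) of [3] says that $|y|^n\nabla k(y)\to0$, so it implies (3) with $\beta=0$. Hence, for every kernel meeting all the conditions of [3], the exponent $2n+2$ can be replaced by $n+2$, up to a logarithmic factor. For example, $h=N^{-a}$ with $a>0$ gives uniform consistency exactly when $a<1/(n+2)$.

When $\beta=6$, and in particular when $\nabla k(y)=O(|y|^{-n-\epsilon})$ for some $\epsilon>0$, condition (5) is necessary and sufficient.

### C. An Inequality for Random Translates

The difficulty lies in the distant parts of the kernel. Up to order $Nh^nr^n$ observations fall at scaled distance about $r$ from $x$. Fourier inversion bounds their contribution by the square root of this number, however small the kernel gradient is there. The next theorem makes use of that smallness.

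From now on, $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric signs, independent of all other variables, and $\mathbb T=R/2\pi\mathbb Z$.

**Theorem 2.** *Let $f(u)=\sum_{\omega\in\mathbb Z^n}c_\omega e^{\mathrm i\omega\cdot u}$ be real, with $\sum|c_\omega|\le A$ and $\sup|f|\le\delta A$, where $0<\delta\le1$. If $U_1,\dots,U_M$ are independent and uniform on $\mathbb T^n$, then*

$$E\sup_x\Big|\sum_{i=1}^M\varepsilon_if(x-U_i)\Big|\le CA\sqrt{M\delta}\,\log^{5/2}(e/\delta),\tag{6}$$

*where $C$ is an absolute constant.*

Fourier inversion gives $A\sqrt M$. When $\delta=r^{-n}$, the additional factor $\sqrt\delta$ cancels the growth in the number of observations.

Two steps of the proof come from the theory of Sidon sets. Lemma 3 below is the convolution argument of Drury [9] and Rider [10], in the Gaussian form used by Pisier [11]. Lemma 1 replaces Méla's device [12] for isolating a linear term at logarithmic cost. These methods apply to independent Gaussian coefficients, whereas the Fourier coefficients of a sample are dependent, and their number is not bounded in terms of $M$. The new step is Lemma 2, which passes from the sample to a Gaussian model with no loss depending on the number of frequencies.

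## III. Particular Kernel Classes

### A. Kernels Without a Decay Condition

Some assumption beyond (1) is needed in Theorem 1.

**Theorem 3.** *Let $p$ and $h(N)$ satisfy (2). The estimate is uniformly consistent for every kernel satisfying (1) if and only if*

$$\liminf_{N\to\infty}Nh^{2n+2}>0.\tag{7}$$

*Under (7), the convergence holds with probability one. If (7) fails, the inconsistent kernel can be chosen to be a probability density with $k(y)\le Ce^{-|y|}$.*

Thus even exponential decay of $k$ does not lower the exponent. The decay that matters is that of $\nabla k$.

### B. A Kernel That Is Not of VC Type

Let $\chi_0\ge0$ be smooth, compactly supported, and equal to one near $[0,4\pi]^n$. With a normalizing constant $c$, put

$$k(y)=c\,\chi_0(y)\Big(3+\sum_{j\ge0}\frac{\sin(2^jy_1)}{2^j(j+1)^2}\Big).$$

This probability density satisfies (1), and (3) with $\beta=6$. On $[0,4\pi]^n$ we have $\partial_1k=c\sum(j+1)^{-2}\cos(2^jy_1)$.

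Consider the $2^J$ shifts of $y_1$ by multiples of $2\pi2^{-J}$ in $[0,2\pi)$. Any two of them give opposite signs to some term with $j<J$. The shifted functions are therefore $cJ^{-2}$-separated in $L^2$ of the uniform distribution on $[0,2\pi]^n$, and their covering numbers are not polynomial.

Conversely, the VC theory allows discontinuous gradients, which (1) excludes. Neither class of kernels contains the other.

## IV. Application to the Normalized Gradient

Mean-shift clustering uses $\nabla\log p$. Under the hypotheses of Theorem 1, part 2), for every $c>0$,

$$\sup_{x:\,p(x)\ge c}\Big|\frac{\nabla\hat p_N(x)}{\hat p_N(x)}-\nabla\log p(x)\Big|\to0\quad\text{with probability one.}$$

Since $\nabla p$ is bounded (Appendix C), it is enough to show that $\hat p_N\to p$ uniformly. Let $Q$ be the unit cube and $P_N$ the empirical distribution. Then

$$|\hat p_N(x)-p(x)|\le\sqrt n\,\Delta_N+\Big|\int k(y)P_N(x-hy+Q)\,dy-\int_{x+Q}p\Big|.$$

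The last term tends to zero uniformly, by the Glivenko–Cantelli theorem and the uniform continuity of $x\mapsto\int_{x+Q}p$.

## V. Summary

Under (1) and (2), the bandwidth exponent that guarantees uniform consistency for all kernels is $2n+2$. It is $n+2$ for every such kernel whose gradient is $O(|y|^{-n})$. With a further factor $\log^{-6}|y|$ in the decay, the bandwidth condition is determined exactly. For $\beta<6$ in (3), the necessary and the sufficient conditions differ by $(\log N)^{6-\beta}$, and we have not closed this gap.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in part A.

### A. The Inequality for Random Translates

By scaling and Fejér approximation, we may assume that $A=1$ and that $f$ has a finite spectrum $\Omega$. On the group $H=\mathbb T\times\mathbb T^n$, define the characters

$$e_\omega(\theta,u)=\exp\big(\mathrm i(\theta+\omega\cdot u)\big).$$

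They are distinct, and no product $e_\omega e_{\omega'}$ is constant.

For $\Lambda\subset\Omega$, write $\xi(v)=(e_\omega(v))_{\omega\in\Lambda}$. The index set will be clear from the context. Vectors are multiplied coordinatewise, and

$$\langle z,z'\rangle=\operatorname{Re}\sum_{\omega\in\Lambda}z_\omega\overline{z'_\omega},\qquad\|z\|_\Lambda=\max_{v\in H}\langle z,\xi(v)\rangle .$$

The second expression is a norm, because of the coordinate $\theta$.

The letter $\gamma$ denotes a standard complex Gaussian vector, with $E|\gamma_\omega|^2=1$. Rotation invariance and Jensen's inequality give

$$E\|b\gamma\|_\Lambda\le E\|b'\gamma\|_\Lambda\qquad\text{if }|b_\omega|\le|b'_\omega|\text{ for all }\omega.\tag{8}$$

Let $V_i=(\theta_i,-U_i)$ be independent and uniform on $H$, and let $Z=\sum_{i\le M}\xi(V_i)$. Then

$$\|(c_\omega Z_\omega)\|_\Omega=\sup_x\Big|\sum_ie^{\mathrm i\theta_i}f(x-U_i)\Big|.$$

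Let $v^*=v^*(V_1,\dots,V_M)$ attain the maximum defining this norm, and put

$$\alpha_\omega=M^{-1/2}\big|E\,Z_\omega\overline{e_\omega(v^*)}\big|\le1.$$

Taking real parts and using $E|\cos\theta_i|=2/\pi$, we get

$$E\sup_x\Big|\sum_i\varepsilon_if(x-U_i)\Big|\le\frac\pi2\sqrt M\sum_\omega|c_\omega|\alpha_\omega.\tag{9}$$

We will show that frequencies with large $\alpha_\omega$ carry little of $\sum|c_\omega|$.

**Standard facts.** We use two orthogonal expansions.

- If $\gamma,\gamma'$ are jointly standard Gaussian with correlation $r\in[-1,1]$, then $E\langle\phi(\gamma),\psi(\gamma')\rangle=\sum_jr^jE\langle\phi_j(\gamma),\psi_j(\gamma)\rangle$. Here $\phi_j,\psi_j$ are the Hermite components of degree $j$.
- The same formula holds for functions of $(V_i)$ and $r\in[0,1]$, when the second sample keeps each $V_i$ with probability $r$ and redraws it otherwise. The components are then those of Hoeffding, with $\phi_1=\sum_i(E[\phi|V_i]-E\phi)$.

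In both cases the absolute values of the coefficients sum to at most $(E|\phi|^2E|\psi|^2)^{1/2}$.

We also use three facts about mutual information. Let $Y=\sqrt t\,X+\gamma$, where $X$ is bounded and independent of $\gamma$.

- **(I1)** The derivative of $I(X;Y)$ in $t$ is $E|X-E[X|Y]|^2$, which is nonincreasing in $t$ [13]. Hence $I(X;Y)\ge tE|X-E[X|Y]|^2$.
- **(I2)** If $\gamma$ is independent of $(X,Y')$ and $\hat X$ is a function of $Y'$, then $I(X;Y)\le I(X;Y')+tE|X-\hat X|^2$. In particular, $I(X;Y)\le tE|X|^2$. This follows from the chain rule and the relative entropy between Gaussian shifts.
- **(I3)** For any $Y'$, we have $E|E[\gamma|Y']|^2\le I(\gamma;Y')$. Indeed, a distribution with mean $z$ has relative entropy at least $|z|^2$ with respect to that of $\gamma$.

For $V$ uniform on $H$, let $I_t(\Lambda)=I(V;\sqrt t\,\xi(V)+\gamma)$, with coordinates in $\Lambda$.

**Lemma 1.** *Let $\Psi(z)=\sum_{j\ge0}\psi_jz^j$ with $\sum|\psi_j|\le b$. Let $0<a\le b$ and $L\ge\log(eb/a)$. If $|\Psi|\le a$ on $[-1,1]$, then $|\psi_j|\le ea(2L)^j$ for all $j$. If $|\Psi|\le a$ on $[0,1]$, then $|\psi_1|\le4eaL^2$.*

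*Proof.* In the upper half of the unit disk, $\vartheta(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic. It equals zero on the diameter and one on the arc. By the maximum principle, $\log|\Psi|\le\log a+\vartheta\log(b/a)$.

The lower half is treated in the same way. Since $|\vartheta(z)|\le2|z|$ for $|z|\le1/2$, we obtain $|\Psi(z)|\le ea$ for $|z|\le1/(2L)$. Cauchy's estimate gives the first claim. The second follows by applying the first to $\Psi(z^2)$. ∎

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\alpha>0$, $0<t\le c_0$, and, with $L=\log(1/t)$,*

$$tL^4\le c_0\alpha^2,\qquad L^4\le c_0Mt.\tag{10}$$

*Then $I_t(\Lambda)>t|\Lambda|/4$ for every nonempty $\Lambda\subset\{\omega:\alpha_\omega\ge\alpha\}$.*

*Proof.* Put $\eta=10^{-6}$. We take $c_0$ sufficiently small in terms of $\eta$.

Suppose that the conclusion fails. Let $\Lambda$ be a counterexample of least cardinality, and let $B=|\Lambda|$. Each $e_\omega(V)$ is uniform on the unit circle, so its estimation error in (I1) tends to one as $t\to0$. Thus $B\ge2$. Minimality and the monotonicity of $I_t$ give

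$$I_t(\Lambda')\ge tB/16\qquad\text{for all }\Lambda'\subset\Lambda\text{ with }|\Lambda'|\ge B/4.\tag{11}$$

We contradict (11) by showing that many coordinates of $\xi(V)$ can be recovered from a much noisier observation.

*Step 1: a large subset has small Gaussian width.* Let $Y=\sqrt t\,\xi(V)+\gamma$. Define

$$\mu(y)=E[\xi(V)\mid Y=y],\qquad q_\omega=E|\mu_\omega(Y)|^2.$$

By (I1), $\sum(1-q_\omega)\le B/4$. So $\Lambda_1=\{\omega:q_\omega\ge1/2\}$ has at least $B/2$ elements.

Bayes' formula shows that $\mu(\xi(v)y)=\xi(v)\mu(y)$. Consequently,

$$E\,\mu(\sqrt t\,\xi(v)+\gamma)=q\,\xi(v)\qquad\text{for every }v\in H.$$

Take $\gamma'$ independent of $\gamma$, let $v'$ attain $\|q\gamma'\|_\Lambda$, and put $Y'=\sqrt t\,\xi(v')+\gamma$. Since $|\mu|^2\le B$, (I3) and (I2) yield

$$E\|q\gamma'\|_\Lambda=E\langle\gamma',\mu(Y')\rangle\le\sqrt{B\,I(\gamma';Y')}\le B\sqrt t.$$

By (8),

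$$E\|\gamma\|_{\Lambda_1}\le2B\sqrt t.\tag{12}$$

*Step 2: the sum $Z$ can be recovered in noise of its own size.* Use only the coordinates in $\Lambda_1$. Let $W=\sqrt M\gamma$ be independent of the $V_i$, and set

$$S=Z+W,\qquad D=E[Z|S]-Z=W-E[W|S],\qquad d_\omega=M^{-1}E|D_\omega|^2\le1.$$

Then $ED=0$. Put $a=4B\sqrt{Mt}$ and $b=B\sqrt M$. For small $c_0$, these numbers and $L$ satisfy the conditions of Lemma 1. The second formula for $D$, with Jensen's inequality, (8), and (12), shows that

$$E\|sD\|_{\Lambda_1}\le a\qquad\text{for every fixed }s\text{ with }|s_\omega|\le1.\tag{13}$$

For each $v\in H$, the substitution $(V_i,W)\mapsto(V_i+v,\xi(v)W)$ preserves the joint distribution and multiplies $D$ by $\xi(v)$. Hence $D_\omega$ is orthogonal to every character of $V_i$ other than $e_\omega$. It is also orthogonal to every $W_{\omega'}$ with $\omega'\ne\omega$, and to every $\overline{W_{\omega'}}$.

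Since $D$ is orthogonal to all functions of $S$,

$$ED_\omega\overline{Z_\omega}=-Md_\omega,\qquad ED_\omega\overline{W_\omega}=Md_\omega.$$

Writing $d=(d_\omega)$, we conclude that

$$\sum_iE[D|V_i]=-dZ,\qquad\text{and the linear Hermite component of }E[D|W]\text{ is }dW.\tag{14}$$

Choose $|s_\omega|=1$ so that $E\,s_\omega Z_\omega\overline{e_\omega(v^*)}=\sqrt M\alpha_\omega$. Let $v_r^*$ be the function $v^*$ evaluated at the sample in which each $V_i$ is kept with probability $r$ and redrawn otherwise. Put

$$\Psi(r)=-E\langle sD,\xi(v^*_r)\rangle .$$

By (13), $|\Psi|\le a$ on $[0,1]$. The absolute values of its coefficients sum to at most $b$. By (14), its linear coefficient is $\sqrt M\sum d_\omega\alpha_\omega$. Lemma 1 and (10) therefore give

$$\sum_{\omega\in\Lambda_1}d_\omega\le16eB\sqrt t\,L^2/\alpha\le\eta B/4.$$

Thus $\Lambda_2=\{\omega\in\Lambda_1:d_\omega\le\eta\}$ has at least $B/4$ elements.

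*Step 3: one summand can be recovered.* Put $\rho=(\eta tM)^{-1/2}$. By (10), $2L\rho\le1/2$. Write

$$W=\sqrt M\big(\rho\gamma_1+\sqrt{1-\rho^2}\,\gamma_2\big)$$

with independent standard Gaussian vectors $\gamma_1,\gamma_2$, and let

$$Y''=\xi(V_1)+(\eta t)^{-1/2}\gamma_1\in\mathbb C^{\Lambda_1}.$$

The difference $S-Y''$ is independent of $(V_1,\gamma_1)$. Therefore

$$T=E\big[E[Z|S]\,\big|\,V_1,\gamma_1\big]$$

is a function of $Y''$ alone. Keeping now only its coordinates in $\Lambda_2$, write

$$T=\xi(V_1)+P+P',\qquad P=E[D|\gamma_1],\qquad P'=E[D|V_1,\gamma_1]-P.$$

The $M$ variables $E[D|V_i,\gamma_1]-P$ are projections of $D$ onto mutually orthogonal subspaces, and they have equal norms. Hence

$$E|P'|^2\le\sum_{\omega\in\Lambda_2}d_\omega\le\eta B.\tag{15}$$

We bound $P$ in the norm $\|\cdot\|_{\Lambda_2}$. Let $\phi(\gamma)=E[D\mid W=\sqrt M\gamma]$, and let $v(\gamma_1)$ attain $\|P\|_{\Lambda_2}$. Consider the new series

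$$\Psi(r)=E\big\langle\phi(r\gamma_1+\sqrt{1-r^2}\,\gamma_2),\,\xi(v(\gamma_1))\big\rangle=\sum_j\psi_jr^j .$$

We have $\Psi(\rho)=E\|P\|_{\Lambda_2}$, $\psi_0=0$, and $\sum|\psi_j|\le b$. By (13), $|\Psi|\le a$ on $[-1,1]$. By (14), (8), and (12),

$$|\psi_1|\le E\|dW\|_{\Lambda_2}\le2\eta B\sqrt{Mt}.$$

Applying Lemma 1 to the terms with $j\ge2$, and then (10), we find

$$E\|P\|_{\Lambda_2}\le\rho|\psi_1|+2ea(2L\rho)^2\le2\sqrt\eta\,B+\frac{32eBL^2}{\eta\sqrt{Mt}}\le3\sqrt\eta\,B.\tag{16}$$

Let $\hat v$ minimize $|T-\xi(v)|$ over $H$, and put $F=\xi(\hat v)-\xi(V_1)$. Comparing $\hat v$ with $V_1$ gives the usual least-squares inequality

$$|F|^2\le2\langle F,P+P'\rangle\le4\|P\|_{\Lambda_2}+\tfrac12|F|^2+2|P'|^2.$$

By (15) and (16), $E|F|^2\le28\sqrt\eta\,B$. Since $\hat v$ is a function of $Y''$, (I2) gives

$$I_t(\Lambda_2)\le I(V_1;Y'')+tE|F|^2\le\eta tB+28\sqrt\eta\,tB<tB/16.$$

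This contradicts (11). ∎

**Lemma 3.** *Let $\Lambda\subset\Omega$. Let $V\in H$ and a standard Gaussian vector $\gamma\in\mathbb C^\Lambda$ have any joint distribution, and put $b_\omega=E\,e_\omega(V)\overline{\gamma_\omega}$. Then*

$$\sum_{\omega\in\Lambda}|c_\omega||b_\omega|^2\le2e\,\delta\log(e/\delta).$$

*Proof.* Replace $(V,\gamma)$ by $(V+v,\xi(v)\gamma)$, with $v$ independent and uniform. This changes neither the $b_\omega$ nor the distribution of $\gamma$. After this replacement, the linear Hermite component of $\phi_\omega(\gamma)=E[e_\omega(V)|\gamma]$ is $b_\omega\gamma_\omega$ for $\omega\in\Lambda$, and zero for $\omega\in\Omega\setminus\Lambda$.

Write $c_\omega=s_\omega|c_\omega|$ with $|s_\omega|=1$. For $\gamma,\gamma'$ with correlation $r$, put

$$\Psi(r)=\sum_{\omega\in\Omega}c_\omega E\,\phi_\omega(\gamma)\overline{\phi_\omega(s\gamma')}.$$

Given $(\gamma,\gamma')$, draw $V$ and $V'$ independently from the conditional distributions associated with $\gamma$ and $s\gamma'$. Then $\Psi(r)=E\sum c_\omega e_\omega(V-V')$, so $|\Psi|\le\sup|f|\le\delta$ on $[-1,1]$.

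The absolute values of the coefficients of $\Psi$ sum to at most one, and its linear coefficient is $\sum_\Lambda|c_\omega||b_\omega|^2$. Apply Lemma 1. ∎

*Proof of Theorem 2.* Put $\ell=\log(e/\delta)$. If $M\delta\le\ell^4$, the trivial bound $M\delta$ implies (6). So assume that $M\delta>\ell^4$.

Let $\alpha_0=C_1\sqrt\delta\,\ell^{5/2}$, and for $\alpha_0\le\alpha\le1$ put $t=c_1\alpha^2/\ell^4$. If $C_1\ge1$, then $\log(1/t)\le(5+\log(1/c_1))\ell$. We may therefore choose $c_1$ small, and then $C_1$ large, so that Lemma 2 applies.

List $\Lambda=\{\omega:\alpha_\omega\ge\alpha\}$ as $\omega_1,\omega_2,\dots$ in nonincreasing order of $|c_\omega|$. With $V$ uniform on $H$, observe the process

$$dY_s=\sigma_s\,ds+d\mathsf B_s,\qquad\sigma_s=e_{\omega_j}(V)\ \text{ for }(j-1)t<s\le jt,$$

where $\mathsf B$ is an independent complex Brownian motion with $E|\mathsf B_s|^2=s$. Let $\hat\sigma_s$ be the conditional mean of $\sigma_s$ given the observations up to time $s$.

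The innovation process $Y_s-\int_0^s\hat\sigma$ is again such a Brownian motion [14]. Its increments over the successive intervals, divided by $\sqrt t$, thus form a standard Gaussian vector $\gamma\in\mathbb C^\Lambda$. For this vector,

$$b_{\omega_j}=E\,e_{\omega_j}(V)\overline{\gamma_{\omega_j}}=t^{-1/2}\int_{(j-1)t}^{jt}E|\sigma_s-\hat\sigma_s|^2\,ds.$$

Duncan's theorem [15] states that the information about $V$ in the observations up to time $s$ equals $\int_0^sE|\sigma-\hat\sigma|^2$. The increments of $Y$ over the intervals are sufficient for $V$. Hence, by Lemma 2,

$$\sum_{i\le j}b_{\omega_i}=t^{-1/2}I_t(\{\omega_1,\dots,\omega_j\})\ge j\sqrt t/4 .$$

Summation by parts gives $\sum_\Lambda|c_\omega|b_\omega\ge(\sqrt t/4)\sum_\Lambda|c_\omega|$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\sum_{\omega:\,\alpha_\omega\ge\alpha}|c_\omega|\le\frac{16}t\sum_\Lambda|c_\omega|b_\omega^2\le\frac{C\delta\ell^5}{\alpha^2}.$$

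Integrating in $\alpha$, we obtain

$$\sum|c_\omega|\alpha_\omega\le\alpha_0+C\delta\ell^5/\alpha_0\le C\sqrt\delta\,\ell^{5/2}.$$

Together with (9), this proves (6). ∎

### B. The Error Bound

Put $m=Nh^n$. For a real function $g$ on $R^n$, write

$$g^{(i)}(x)=g\big((x-X_i)/h\big),\qquad R_N(g)=E\Big\|\sum_{i\le N}\varepsilon_ig^{(i)}\Big\|_\infty .$$

We prove that if $p$ is bounded, $g$ is continuous and integrable, $\|g\|_A<\infty$, and $g$ has the decay (3), then

$$R_N(g)\le C\big(\sqrt m\,(\log N)^{(7-\beta)/2}+\log N\big).\tag{17}$$

By symmetrization, (17) applied to the components of $\nabla k$ gives (4).

We use Talagrand's inequality [16] in the following form. Consider a countable class of centered functions, bounded by $b$ and with variances at most $\sigma^2$. Let $S$ be the supremum of their absolute sums over $N$ independent observations. Then

$$\Pr\{S\ge ES+s\}\le C\exp\Big(-\frac{s^2}{C(N\sigma^2+bES+bs)}\Big).\tag{18}$$

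For the scaled translates of a function dominated by $|g|$, we may take $N\sigma^2\le m\|p\|_\infty\|g\|_2^2$.

*Decomposition.* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one for $|y|\le1/2$ and to zero for $|y|\ge1$. Let $J=\lceil\log_2N\rceil$, and put

$$g_0=\chi g,\qquad g_j=\big(\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)\big)g,\qquad\tilde g=\sum_{j=0}^Jg_j=\chi(2^{-J}\cdot)\,g .$$

By (3), $R_N(g-\tilde g)\le N\|g-\tilde g\|_\infty\le C$. It remains to treat $\tilde g$.

*One cube.* Let $Q$ be a cube of side $h$ and center $x_0$. Fix $j$, and put $r=2^j$. The points $(X_i-x_0)/h$ have density at most $\|p\|_\infty h^n$. Only those in $[-2r,2r]^n$ contribute to $\sum\varepsilon_ig_j^{(i)}$ on $Q$. For these points, $g_j$ may be replaced by its periodization with period $4r$.

Write $g_j=\varphi(\cdot/r)g$, where $\varphi$ is $\chi$ or $\chi-\chi(2\,\cdot)$. The periodization of $\varphi(y/r)e^{\mathrm iw\cdot y}$ has Fourier coefficients $4^{-n}\hat\varphi(\pi\omega/2-rw)$. Their absolute sum is bounded uniformly in $r$ and $w$, because $\hat\varphi$ decreases rapidly. By Fourier inversion and (3), the periodization of $g_j$ therefore satisfies the hypotheses of Theorem 2, with $A$ independent of $j$ and

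$$\delta=2^{-jn}(j+1)^{-\beta}.$$

Replace each signed observation by a Poisson(1) number of independent copies. By Jensen's inequality, the original expected supremum is at most $(1-e^{-1})^{-1}$ times the new one. Next add independent signed points, so that the intensity on $[-2r,2r]^n$ becomes the constant $m\|p\|_\infty$. This does not decrease the expected supremum.

Conditionally on their number, the points are now uniform on the torus. Their expected number is $Cm2^{jn}$. Theorem 2 gives

$$E\sup_Q\Big|\sum_i\varepsilon_ig_j^{(i)}\Big|\le C\sqrt m\,(j+1)^{(5-\beta)/2}.$$

Summing over $j\le J$, we obtain, uniformly in $Q$,

$$E\sup_Q\Big|\sum_i\varepsilon_i\tilde g^{(i)}\Big|\le C\sqrt m\,(\log N)^{(7-\beta)/2}=:\Gamma.\tag{19}$$

*All cubes.* Tile $R^n$ by cubes of side $h$. Let $Q^+$ be the set of points within distance $2^Jh$ of $Q$, and let $\pi_Q=\Pr\{X_1\in Q^+\}$. Then $\sum_Q\pi_Q\le CN^n$.

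At most $CN^{2n+3}$ cubes have $\pi_Q\ge N^{-n-3}$. By (18), (19), and a union bound, the expected supremum over their union is at most

$$C\big(\Gamma+\sqrt{m\log N}+\log N\big).$$

Among the remaining cubes, the probability that some $Q^+$ contains two observations is at most $\sum N^2\pi_Q^2\le C/N$. The expected supremum over their union is therefore at most $C\|g\|_\infty$. This proves (17). ∎

### C. Uniform Consistency

Parts 2) and 3) of Theorem 1 follow from (17) and the next lemma. Its proof uses only standard inequalities for sums of independent random vectors, for which see [17].

**Lemma 4.** *Under (1) and (2), the following are equivalent:*

1) *$\Delta_N\to0$ in probability;*
2) *(5) holds, and $R_N(g)=o(mh)$ for every component $g$ of $\nabla k$;*
3) *$\sum_N\Pr\{\Delta_N>\epsilon\}<\infty$ for every $\epsilon>0$.*

*Proof.* Choose $r>0$ such that $\nabla p$ varies by at most one over distances at most $r$. Averaging the first-order Taylor expansion over a ball of radius $r$, and using $\int p=1$, shows that $p$ is bounded. The same expansion and $p\ge0$ then show that $\nabla p$ is bounded. By integration by parts and dominated convergence,

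$$E\nabla\hat p_N(x)=\int k(y)\nabla p(x-hy)\,dy\to\nabla p(x)\quad\text{uniformly in }x.$$

So it suffices to study $S_N/(mh)$ for each component $g$, where $S_N=\|\sum_i(g^{(i)}-Eg^{(i)})\|_\infty$.

Assume 2). Then $ES_N\le2R_N(g)=o(mh)$. For large $N$, (18) bounds $\Pr\{S_N>\epsilon mh\}$ by $C\exp(-c_\epsilon mh^2)$. This is summable by (5), which proves 3). Clearly 3) implies 1).

Assume 1). Let $g'^{(i)}$ be formed from an independent sample. Then

$$S_N^*=\Big\|\sum_i(g^{(i)}-g'^{(i)})\Big\|_\infty=o(mh)\quad\text{in probability.}$$

By symmetry, $S_N^*\ge\|g^{(1)}-g'^{(1)}\|_\infty$ with probability at least $1/2$. The function $g$ is nonzero and vanishes at infinity, so the last norm has lower limit at least $\|g\|_\infty$ almost surely. Hence $mh\to\infty$.

Hoffmann-Jørgensen's inequality gives $ES_N^*\le C(s+\|g\|_\infty)$ whenever $\Pr\{S_N^*>s\}$ is below a certain absolute constant. Thus $ES_N\le ES_N^*=o(mh)$. Since $Nh^2\ge mh\to\infty$,

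$$R_N(g)\le2ES_N+\sqrt N\,h^n\|p\|_\infty\|g\|_1=o(mh).$$

To prove (5), choose a cube $Q_0$ on which $|g|\ge c$. Choose disjoint cubes $C_j=x_j-hQ_0$, $1\le j\le T$, with $T$ of order $h^{-n}$, inside a ball on which $p\ge c$. Then

$$R_N(g)\ge E\max_j\Big|\sum_{X_i\in C_j}\varepsilon_ig^{(i)}(x_j)\Big|\ge c\,E\max_j\Big|\sum_{X_i\in C_j}\varepsilon_i\Big|.$$

For the first inequality, multiply all signs in each cube, and all signs outside the cubes, by additional independent signs. This does not change the maximizing index in the middle expression, and Jensen's inequality removes the other groups. The second inequality is the contraction principle.

Since $m\to\infty$, Chebyshev's and Markov's inequalities show that, with probability tending to one, at least half the cubes contain $cm$ observations or more. The expected maximum of $T/2$ independent absolute sums of at least $cm$ signs is at least $c'\sqrt{m\log T}$ when $\log T=o(m)$. This condition holds because $mh\to\infty$.

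It follows that $\log(1/h)=o(Nh^{n+2})$. If $h\le N^{-1/(2n+4)}$, then $\log N\le C\log(1/h)$. Otherwise $Nh^{n+2}\ge\sqrt N$. This proves (5). ∎

### D. Kernels Without a Decay Condition

*Sufficiency in Theorem 3.* Condition (7) implies (5). Let $g$ be a component of $\nabla k$, and let $\epsilon>0$. Convolution with an approximate identity converges in $L^1$, so $\|g-\chi(\cdot/r)g\|_A\le\epsilon$ for some $r$.

By (17) with $\beta=6$, we have $R_N(\chi(\cdot/r)g)=o(mh)$. Fourier inversion, as in [1] and [3], gives

$$R_N\big(g-\chi(\cdot/r)g\big)\le\epsilon\sqrt N=\epsilon\,mh\,(Nh^{2n+2})^{-1/2}.$$

Hence $R_N(g)=o(mh)$, and Lemma 4 applies.

*Necessity in Theorem 3.* If (5) fails, every kernel is inconsistent by Lemma 4. So assume (5), and suppose that $\delta_N=\sqrt N\,h^{n+1}$ tends to zero along a subsequence.

For a fixed $N$, an integer $T$, and $\lambda\ge1$, put $\lambda_j=4^{j-1}\lambda$ and

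$$\kappa(y)=\frac{\delta_N\,\chi(hy)}T\sum_{j=1}^T\frac{1+\sin\lambda_jy_1}{\lambda_j}\ge0 .$$

Then $\|\nabla\kappa\|_\infty\le\|\nabla\kappa\|_A\le C\delta_N$. As $\lambda\to\infty$, the function $\kappa$ tends to zero uniformly, and the Riemann–Lebesgue lemma gives

$$\|\nabla\kappa\|_2^2\to\delta_N^2\|\chi(h\,\cdot)\|_2^2/(2T).$$

The support of $\kappa$ lies in a fixed ball. Taking first $T$ and then $\lambda$ large, we can therefore make $\|\nabla\kappa\|_1$ and $\sup_ye^{|y|}\kappa(y)$ as small as we wish.

Fix $x_0$ with $p(x_0)>0$, and put

$$A_j=\sum_i\varepsilon_i\chi(x_0-X_i)\exp\big(\mathrm i\lambda_j(x_0-X_i)_1/h\big).$$

By Khintchine's inequality, $E|A_j|\ge c\sqrt N$. At $x=x_0+(hs,0,\dots,0)$, with $0\le s\le9/\lambda$,

$$\sum_i\varepsilon_i(\partial_1\kappa)^{(i)}(x)=\frac{\delta_N}T\sum_j\operatorname{Re}\big(e^{\mathrm i\lambda_js}A_j\big)+O(\delta_NN/\lambda).$$

We now use the classical nested interval argument for lacunary series. Every interval of length $8\pi/(3\lambda_j)$ contains an interval one quarter as long on which $\operatorname{Re}(e^{\mathrm i\lambda_js}A_j)\ge|A_j|/2$. Hence some $s\in[0,9/\lambda]$ satisfies these inequalities for all $j$. For large $\lambda$ we obtain

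$$R_N(\partial_1\kappa)\ge c_*\delta_N\sqrt N=c_*Nh^{n+1},\tag{20}$$

where $c_*>0$ depends only on $p$ and $\chi$.

Choose $N_1<N_2<\cdots$, with bandwidths $h_l$ and functions $\kappa_l$ satisfying (20), so that

1) $\delta_{N_l}\le2^{-l}$, and $\delta_{N_l}\le2^{-l}h_i^{n+1}$ for all $i<l$;
2) $R_{N_l}\big(\partial_1(\chi+\kappa_1+\dots+\kappa_{l-1})\big)\le N_lh_l^{n+1}/l$;
3) $\|\nabla\kappa_l\|_1\le2^{-l}$ and $\kappa_l(y)\le2^{-l}e^{-|y|}$.

The first two requirements hold for all sufficiently large $N_l$ in the subsequence, the second by (17) and (5). The third is then met by the choice of $T$ and $\lambda$.

Let $k_0=\chi+\sum_l\kappa_l$ and $k=k_0/\int k_0$. This is a probability density satisfying (1) and $k(y)\le Ce^{-|y|}$. Since $R_N$ is a seminorm and $R_N(g)\le N\|g\|_\infty$,

$$\frac{R_{N_l}(\partial_1k_0)}{N_lh_l^{n+1}}\ge c_*-\frac1l-C2^{-l}.$$

By Lemma 4, the estimate with kernel $k$ is not uniformly consistent. ∎
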